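# A SHORT PROOF OF THE RANDOM MATRIX EQUIVALENT FOR α–β KERNELS ON GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tiomoko Ali, Kammoun and Couillet stated an almost sure operator norm equivalent for inner-product kernel matrices with $f'(0)$ of order $p^{-1/2}$. It concerns Gaussian mixtures with close means and covariances, in a dimension $p$ proportional to the sample size. This article gives a short, self-contained proof for kernels whose third derivative is bounded near zero uniformly in $p$. Some uniformity is tacit in the original statement, which we show to be false without any. The proof treats the whole Taylor remainder as one Lipschitz function of the data. Its Lipschitz constant is so small that the mixture may be replaced by an i.i.d. sample, whose contribution is then removed by concentration and symmetry. No moment of the remainder is computed.

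***Index Terms*—** Spectral clustering, inner product kernels, random matrix theory, concentration of measure.

## I. INTRODUCTION

Spectral clustering reads the classes of $n$ data vectors in $\mathbb R^p$ from the eigenvectors of a kernel matrix. When $p$ and $n$ are both large, its analysis usually starts by replacing this non-linear matrix with a simpler one that is close in operator norm. El Karoui [1] obtained such an equivalent by Taylor expansion of the kernel function $f$, and Couillet and Benaych-Georges [2] did so for Gaussian mixtures. Kernels with $f'(0)=0$ were then found to detect finer differences between covariances, while ignoring the means [3], [4]. The choice $f'(0)=\alpha/\sqrt p$ of Tiomoko Ali, Kammoun and Couillet [5] retains both kinds of information (see also the monograph [6]). Their analysis rests on the equivalent given in [5, Theorem 1], for which that article prints no proof and indicates a term-by-term study of the Taylor expansion.

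The obstacle lies in the cubic term. After the required scaling by $\sqrt p$, its Frobenius norm is of order one, so cancellations between its dependent entries must be exploited. The classical tool for terms of this kind is the expansion of traces of powers [1]. Kaushik, Romberg and Muthukumar [7] recently replaced it, for i.i.d. data and bounds in expectation, by decoupling, the non-commutative Khintchine inequality and estimates on an auxiliary correlation kernel.

The works closest to ours combine Gaussian concentration with nets. Deshpande and Montanari [8] treat soft thresholding in this way, and Fan and Montanari [9, Theorem 1.6] treat odd kernels of isotropic noise with a multiscale net. Seddik, Tamaazousti and Couillet [10] also use concentration for smooth entrywise functions of sample covariance matrices. Amini and Razaee [11] bound the deviation of general Lipschitz kernel matrices from their mean, although their bound does not vanish at the present scale.

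This article proves [5, Theorem 1] by a more economical argument, with the tacit uniform smoothness of $f$ made explicit (Assumption 2). A single Lipschitz estimate on the unexpanded remainder serves twice: it erases the class structure, and it gives concentration. The expectation that is left has equal off-diagonal entries by symmetry, so centering makes it negligible. The argument thus needs no cubic term, parity, trace expansion, decoupling or matrix concentration inequality. Its only probabilistic input is the scalar Gaussian concentration inequality.

The ingredients are known. Lemma 1 is the standard net argument (see, e.g., [12]), a comparison with a coupled class-free model appears in [13], and (5) is a weak form of the Powers–Størmer inequality [14]. Our contribution is the way they are combined. The comparison made above is one of methods; we have not compared our proof in detail with the longer accounts [4], [6].

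*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\circ$ the entrywise product. Scalar functions act entrywise on matrices, but $C^{1/2}$ is the nonnegative definite square root. For square $B$, $\operatorname{diag}B$ is its diagonal part and $\operatorname{off}B=B-\operatorname{diag}B$, so that $\|\operatorname{off}B\|\le2\|B\|$. For a vector $u$, $D_u$ is the diagonal matrix with diagonal $u$.

## II. MODEL AND MAIN RESULTS

Let $x_1,\dots,x_n\in\mathbb R^p$ be independent and divided into a fixed number $k$ of classes, of sizes $n_1,\dots,n_k$. For $i$ in class $a$,
$$x_i=\mu_a+\sqrt p\,w_i,\qquad w_i\sim\mathcal N(0,p^{-1}C_a),$$
where $C_a$ is nonnegative definite and possibly singular.

**Assumption 1** (Growth rate)**.** *As $n\to\infty$, $p/n\to c_0\in(0,\infty)$ and $n_a/n\to c_a>0$. With $\mu_a^\circ=\mu_a-\sum_bc_b\mu_b$, $C^\circ=\sum_bc_bC_b$ and $C_a^\circ=C_a-C^\circ$:*

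1. $\|\mu_a^\circ\|=O(1)$;
2. $\|C_a\|=O(1)$ *and* $\operatorname{tr}C_a^\circ=O(\sqrt p)$;
3. $\operatorname{tr}C_a^\circ C_b^\circ=O(\sqrt p)$;
4. $p^{-1}\operatorname{tr}C^\circ\to\tau>0$.

This is the assumption of [5], with convergence in item 3 relaxed to boundedness.

**Assumption 2** (On the kernel function)**.** *The function $f:\mathbb R\to\mathbb R$ may depend on $p$. For some $t_0,\Lambda>0$ independent of $p$, it is three times differentiable on $[-t_0,t_0]$, with $|f'''|\le\Lambda$ there. The numbers $\alpha=\sqrt pf'(0)$ and $\beta=\frac12f''(0)$ are bounded.*

In [5], $f$ is $C^3$ near zero and $\alpha$, $\beta$, $f(0)$, $f'''(0)$ are constant. Since $f$ varies with $p$, this smoothness has to be understood uniformly in $p$ (see Section IV). Assumption 2 holds, for instance, if $f'''$ is a fixed continuous function near zero, or more generally if the functions $f'''$ are equicontinuous at zero.

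Let $j_a\in\{0,1\}^n$ be the indicator vector of class $a$, and set
$$
\begin{aligned}
&M=[\mu_1^\circ,\dots,\mu_k^\circ],\qquad T=\big\{p^{-1/2}\operatorname{tr}C_a^\circ C_b^\circ\big\}_{a,b=1}^k,\\
&W=[w_1,\dots,w_n],\qquad J=[j_1,\dots,j_k],\qquad P=I_n-\tfrac1n1_n1_n^{\mathsf T}.
\end{aligned}
$$
The centered noise and the centered, rescaled data are
$$Y=WP,\qquad Z=p^{-1/2}[x_1,\dots,x_n]P=Y+N,\qquad N=p^{-1/2}MJ^{\mathsf T}P,$$
with columns $y_i$ and $z_i$. Write $H=Y^{\mathsf T}Y$ and $G=Z^{\mathsf T}Z$. The kernel matrix of [5] is then
$$K=\operatorname{off}f(G).$$

**Theorem 1** ([5, Theorem 1])**.** *Under Assumptions 1 and 2, define*
$$
\begin{aligned}
\hat K&=\alpha PW^{\mathsf T}WP+\beta P\Phi P+UAU^{\mathsf T},\\
A&=\begin{bmatrix}\alpha M^{\mathsf T}M+\beta T&\alpha I_k\\ \alpha I_k&0\end{bmatrix},\qquad U=\Big[\frac J{\sqrt p},\ PW^{\mathsf T}M\Big],\\
\frac{\Phi}{\sqrt p}&=\operatorname{off}(H\circ H)-J\Big\{\frac{\operatorname{tr}C_aC_b}{p^2}\Big\}_{a,b=1}^kJ^{\mathsf T}.
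\end{aligned}
$$
*Then*
$$\Big\|\sqrt p\,\big(PKP+(f(0)+\tau f'(0))P\big)-\hat K\Big\|\xrightarrow{\rm a.s.}0 .$$

The vectors $\omega_i^\circ$ that appear in $\Phi$ in [5] are read here as the centered noise vectors $y_i$. Section IV shows that the uncentered $w_i$ may be used instead.

The difficulty of the theorem is concentrated in the remainder
$$r(t)=\sqrt p\,\big(f(t)-f(0)-f'(0)t-\beta t^2\big).$$

**Proposition 1** (Remainder)**.** *Under Assumptions 1 and 2, almost surely,*
$$\|P\,(\operatorname{off}r(G))\,P\|=O(p^{-1/8}\log^2p).$$

## III. PROOFS

All random bounds below hold with deterministic constants, outside events whose probabilities are summable in $n$. By the Borel–Cantelli lemma, they hold almost surely for all large $n$. Only the law of $W$ for each $n$ matters, so we may write
$$W=p^{-1/2}\sum_aC_a^{1/2}\,\Xi\,D_{j_a},$$
where $\Xi\in\mathbb R^{p\times n}$ has independent $\mathcal N(0,1)$ entries.

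### A. Gaussian estimates

We use the Gaussian concentration inequality [15, Theorem 5.6]: if $\xi$ is a standard Gaussian vector and $\phi$ is real-valued and $\ell$-Lipschitz, then
$$\mathbb P\big(|\phi(\xi)-\mathbb E\phi(\xi)|>t\big)\le2e^{-t^2/(2\ell^2)}.\tag{1}$$

**Lemma 1.** *If $\Psi:\mathbb R^{p\times n}\to\mathbb R^{m\times n}$ is $\ell$-Lipschitz for the Frobenius norms, then $\|\Psi(\Xi)-\mathbb E\Psi(\Xi)\|\le6\ell\sqrt{m+n}$ with probability at least $1-2e^{-2(m+n)}$.*

*Proof.* By volume comparison, the unit spheres of $\mathbb R^m$ and $\mathbb R^n$ have $\frac14$-nets of sizes at most $9^m$ and $9^n$. Every matrix $B$ satisfies $\|B\|\le\max|u^{\mathsf T}Bv|+\frac12\|B\|$, the maximum being over these nets. Apply (1) to each $u^{\mathsf T}\Psi v$ with $t=3\ell\sqrt{m+n}$, and use $9e^{-9/2}<e^{-2}$. ∎

**Lemma 2.** *Under Assumption 1:*

*(i) $\|\Xi\|=O(\sqrt p)$, and $\|W\|$, $\|Y\|$, $\|Z\|$ are $O(1)$;*

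*(ii) the columns of $N$ and of $Z-W$ have norm $O(p^{-1/2})$, uniformly;*

*(iii) $\max_{i\ne j}|G_{ij}|$ and $\max_{a,j}|y_j^{\mathsf T}\mu_a^\circ|$ are $O(\sqrt{\log p/p})$, and $\max_i|G_{ii}-\tau|\to0$.*

*Proof.* Lemma 1 for the identity map bounds $\|\Xi\|$, hence $\|W\|$ and $\|Y\|$. The entries of $PJ$ lie in $[-1,1]$, which bounds the columns of $N$, hence $\|N\|$ and $\|Z\|$. The columns of $Y-W$ all equal $-W1_n/n$, of norm at most $\|W\|/\sqrt n$. This gives (i) and (ii). It also gives $G_{ij}=w_i^{\mathsf T}w_j+O(p^{-1/2})$ uniformly in $i,j$.

The variables $y_j^{\mathsf T}\mu_a^\circ$, $\|w_i\|$ and, conditionally on $w_j$ with $j\ne i$, $w_i^{\mathsf T}w_j/\|w_j\|$ are $O(p^{-1/2})$-Lipschitz functions of standard Gaussian vectors. By (1) with $t=4\ell\sqrt{\log p}$ and a union bound, all are within $O(\sqrt{\log p/p})$ of their means. The first and third have mean zero. For $i$ in class $a$, (1) also gives $\operatorname{Var}\|w_i\|=O(1/p)$, so $(\mathbb E\|w_i\|)^2=p^{-1}\operatorname{tr}C_a+O(1/p)\to\tau$. This proves (iii). ∎

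### B. Proof of Proposition 1

*The Lipschitz estimate.* Let $\theta=\log p/\sqrt p$. Let $g$ equal $r$ on $[-\theta,\theta]$, extended continuously by a constant on each side. Taylor's formula gives $|r'(t)|\le\frac12\Lambda\sqrt p\,t^2$ for $|t|\le t_0$. So for large $p$, the function $g$ is $L$-Lipschitz and $|g|\le L\theta$, where
$$L=\tfrac12\Lambda\,p^{-1/2}\log^2p .$$

By Lemma 2, there is a constant $R$ with $\|Z\|\le R$. Let $\Pi$ be the nearest-point projection, for the Frobenius norm, onto the closed convex set $\{Q\in\mathbb R^{p\times n}:\|Q\|\le R\}$. Define
$$F(Q)=\operatorname{off}g\big(\Pi(Q)^{\mathsf T}\Pi(Q)\big).$$
By Lemma 2(iii), $\operatorname{off}r(G)=F(Z)$ for large $n$. The projection $\Pi$ is $1$-Lipschitz, and $\|Q^{\mathsf T}Q-Q'^{\mathsf T}Q'\|_F\le(\|Q\|+\|Q'\|)\|Q-Q'\|_F$. Hence, for all $Q,Q'$,
$$\|F(Q)-F(Q')\|_F\le2RL\,\|Q-Q'\|_F.\tag{2}$$

We compare $Z$ with $V=p^{-1/2}(C^\circ)^{1/2}\Xi$, whose columns are i.i.d.:
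$$\|PF(Z)P\|\le\|F(Z)-F(V)\|_F+\|F(V)-\mathbb EF(V)\|+\|P\,\mathbb EF(V)\,P\|.\tag{3}$$

*First term: coupling.* Lemma 2 gives $\|Z-W\|_F=O(1)$ and $\|\Xi\|=O(\sqrt p)$, so
$$\|Z-V\|_F\le O(1)+O(1)\sum_a\|C_a^{1/2}-(C^\circ)^{1/2}\|_F.\tag{4}$$
Take orthonormal eigenbases $(\lambda_i,u_i)$ of $C_a$ and $(\lambda_j',u_j')$ of $C^\circ$. The weights $\pi_{ij}=(u_i^{\mathsf T}u'_j)^2$ sum to $p$. By the Cauchy–Schwarz inequality,
$$\|C_a^{1/2}-(C^\circ)^{1/2}\|_F^2=\sum_{i,j}\pi_{ij}\Big(\sqrt{\lambda_i}-\sqrt{\lambda'_j}\Big)^2\le\sum_{i,j}\pi_{ij}|\lambda_i-\lambda'_j|\le\sqrt p\,\|C_a^\circ\|_F.\tag{5}$$
Item 3 of Assumption 1 gives $\|C_a^\circ\|_F=O(p^{1/4})$. By (2), (4) and (5), the first term of (3) is $O(p^{3/8}L)$.

*Second term: concentration.* By (2), the map $\Xi\mapsto F(V)$ is $O(L/\sqrt p)$-Lipschitz. By Lemma 1, the second term is $O(L)$.

*Third term: symmetry.* Permuting columns is an isometry that preserves the set $\{\|Q\|\le R\}$, so it commutes with $\Pi$. It also preserves the law of $V$. All off-diagonal entries of $\mathbb EF(V)$ are therefore equal:
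$$\mathbb EF(V)=\gamma\,(1_n1_n^{\mathsf T}-I_n),\qquad|\gamma|\le L\theta .$$
Since $P1_n=0$, the third term is $|\gamma|=O(L)$.

The sum of the three terms is $O(p^{3/8}L)=O(p^{-1/8}\log^2p)$. ∎

### C. Proof of Theorem 1

*An exact identity.* The difference $\operatorname{tr}C_aC_b-\operatorname{tr}C_a^\circ C_b^\circ$ is a function of $a$ plus a function of $b$, and $PJ1_k=0$. Hence
$$\sqrt p\,P\operatorname{off}(H\circ H)P=P\Phi P+p^{-1}PJTJ^{\mathsf T}P.$$
Expanding $G=(Y+N)^{\mathsf T}(Y+N)$ then shows that
$$P\hat KP=\alpha G+\beta\sqrt p\,P\operatorname{off}(H\circ H)P .$$
On the other hand, by the definition of $r$,
$$\sqrt p\,K=\sqrt pf(0)(1_n1_n^{\mathsf T}-I_n)+\alpha\operatorname{off}G+\beta\sqrt p\operatorname{off}(G\circ G)+\operatorname{off}r(G).$$
Since $PGP=G$, the matrix whose norm appears in the theorem equals
$$P\Big[\operatorname{off}r(G)+\alpha(\tau I_n-\operatorname{diag}G)+\beta\sqrt p\operatorname{off}(G\circ G-H\circ H)\Big]P+(P\hat KP-\hat K).\tag{6}$$
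The first term vanishes by Proposition 1, and the second by Lemma 2(iii).

*The third term.* We have $G\circ G-H\circ H=(G+H)\circ(G-H)$, and
$$G-H=\sum_a(u_av_a^{\mathsf T}+v_au_a^{\mathsf T}),\qquad u_a=Pj_a,\quad v_a=p^{-1/2}\big(Y+\tfrac12N\big)^{\mathsf T}\mu_a^\circ .$$
The entries of $u_a$ lie in $[-1,1]$, and those of $v_a$ are $O(\sqrt{\log p}/p)$ by Lemma 2. Since $B\circ(uv^{\mathsf T})=D_uBD_v$ and $\|G+H\|=O(1)$,
$$\sqrt p\,\|\operatorname{off}(G\circ G-H\circ H)\|=O\big(\sqrt{\log p/p}\big).\tag{7}$$

*The last term.* Only $UAU^{\mathsf T}$ contributes to $P\hat KP-\hat K$, whose norm is thus at most $2\|(I_n-P)UAU^{\mathsf T}\|$. With $\hat c=(n_a/n)_{a=1}^k$,
$$(I_n-P)UAU^{\mathsf T}=\frac{1_n}{\sqrt p}\Big[\hat c^{\mathsf T}(\alpha M^{\mathsf T}M+\beta T)\frac{J^{\mathsf T}}{\sqrt p}+\alpha(M\hat c)^{\mathsf T}Y\Big].$$
The vector $c=(c_a)_{a=1}^k$ satisfies $Mc=0$ and $Tc=0$. The matrices $M$, $T$, $Y$ and $J/\sqrt p$ have bounded norm. The last term of (6) is therefore $O(\|\hat c-c\|)$, which tends to zero. ∎

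## IV. APPLICATIONS

*Kernels covered.* Assumption 2 holds for $f(t)=h(t)+\alpha t/\sqrt p$ and for $f(t)=h(t+s/\sqrt p)$, where $\alpha,s$ are constants and $h$ is a fixed function, $C^3$ near zero, with $h'(0)=0$. The second family contains the shifted quadratic and Gaussian kernels proposed in [5]. For these kernels, Weyl's inequality shows that the ordered eigenvalues of $\hat K$ and of the centered, scaled kernel matrix in Theorem 1 are uniformly close, almost surely.

*Uncentered noise.* Theorem 1 also holds with $W^{\mathsf T}W$ in place of $H$ in the definition of $\Phi$. Indeed, with $\bar w=W1_n/n$,
$$W^{\mathsf T}W-H=1_nv^{\mathsf T}+v1_n^{\mathsf T},\qquad v_j=w_j^{\mathsf T}\Big(\bar w-\frac{w_j}n\Big)+\frac{\|w_j\|^2}n-\frac{\|\bar w\|^2}2 .$$
Given $w_j$, the first term of $v_j$ is centered Gaussian with variance $O(\|w_j\|^2/p^2)$. The other two terms are $O(1/p)$. So $\max_j|v_j|=O(\sqrt{\log p}/p)$, and the argument for (7) applies.

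*The need for uniformity in $p$.* Conditions on $f(0),\dots,f'''(0)$ alone cannot suffice. Adding $p^4t^4$ to an admissible kernel changes neither these values nor $\hat K$. It adds $p^{9/2}PBP$ to the matrix in Theorem 1, where $B=\operatorname{off}\{G_{ij}^4\}$. As $G1_n=0$, Jensen's inequality gives
$$\|PBP\|\ge\frac{|\operatorname{tr}PBP|}n=\frac1{n^2}\sum_{i\ne j}G_{ij}^4\ge\Big(\frac1{n^2}\sum_{i\neq j}G_{ij}\Big)^4=\Big(\frac{\operatorname{tr}G}{n^2}\Big)^4\sim\frac{\tau^4}{n^4}.$$
For the modified kernel, the norm in Theorem 1 therefore tends to infinity.

## V. CONCLUSION

For Gaussian mixtures satisfying Assumption 1 and kernels satisfying Assumption 2, the equivalent of [5] follows from the Lipschitz bound (2), the splitting (3) and elementary matrix algebra. The Taylor remainder is too insensitive to the data to distinguish the classes, and this is why it never needs to be expanded. The subsequent statements of [5] (Theorems 2–4) concern the spectrum of $\hat K$ itself and are not addressed here.
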